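\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}

\title{Diagonal Versions of First-Order Methods for Bilevel Optimization: An Exact Reduction to Convex Minimization under H\"olderian Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

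\begin{document}
\maketitle

\begin{abstract}
We show that diagonal methods for simple bilevel programs need not be analyzed one algorithm at a time. Take any deterministic linear-span method for composite convex minimization in Hilbert spaces whose objective gap and squared distance between iterate and query point are $\cO(k^{-\eta})$ in the worst case. If $\eta<2$, suppose also that its accumulated step sizes are $\cO(k^{\eta})$. We construct a diagonal version of this method, with auxiliary scalar variables and a regularization parameter chosen by feedback. Under H\"olderian growth, a qualification condition, and nonnegativity of both parts of the outer function, its entire run is a run of the unmodified method on a single convex function, whose minimizers project onto the bilevel solutions. The inner and outer residuals are $\cO(k^{-\eta})$ and $\cO(k^{\delta-\eta})$ for decay exponents $\delta$ in an explicit subinterval of $(\eta/2,\eta)$. Little-$o$ rates, weak convergence and strong convergence are inherited from the method. A similar reduction holds when the inner problem is a monotone equation with an error bound.
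\end{abstract}

\section{Introduction}

Simple bilevel optimization uses an \emph{outer} objective to choose among the solutions of an \emph{inner} problem. In a real Hilbert space $\cH$, we study
\begin{equation}\label{eq:bilevel}
\min\ H(x):=h(x)+\hat h(x)\quad\text{subject to}\quad x\in\argmin F,\qquad F:=f+\hat f .
\end{equation}
The functions $f$ and $h$ are convex, and their gradients are Lipschitz continuous with constants $L_{\nabla f},L_{\nabla h}>0$. The functions $\hat f$ and $\hat h$ are proper, convex and lower semicontinuous. Throughout, \eqref{eq:bilevel} has a nonempty solution set $S$ and a finite optimal value $H^*$, and we assume that $h\ge0$ and $\hat h\ge0$.

A \emph{diagonal method} applies one iteration of a minimization algorithm to $F+\varepsilon_kH$ and then changes $\varepsilon_k$, with $\varepsilon_k\to0$. Cabot \cite{cabot} did this for the proximal point algorithm, and Solodov \cite{solodov} for the projected gradient method. Attouch and Czarnecki \cite{ac} and Peypouquet \cite{pey} obtained weak convergence under geometric conditions on $F$. Merchav, Sabach and Teboulle \cite{mst} treated FISTA.

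Our starting point is the work of Bo\c t, Chenchene, Csetnek and Hulett \cite{bcch}. They consider the proximal-gradient method, with rate exponent $\eta=1$, and its accelerated variant with damping $\alpha>3$, with $\eta=2$. Let $F$ have H\"olderian growth of order $\rho\in(1,2]$, let a qualification condition hold, and let $\varepsilon_k\simeq k^{-\delta}$ with $(1-1/\rho)\eta<\delta<\eta$. For both algorithms, they prove weak convergence to a point of $S$ and
\[
F(x_k)-\min F=o(k^{-\eta}),\qquad |H(x_k)-H^*|=o(k^{\delta-\eta}).
\]
They stress that the two results correspond exactly: the algorithm enters the statement only through $\eta$.

This suggests a question. \emph{Which minimization algorithms have a diagonal version, and which of their properties does it keep?} The results above do not decide it, because each adapts the convergence proof of a particular algorithm. Here we give an answer that uses the guarantees of the algorithm and never their proofs.

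\subsection{Contribution}

Let $\cM$ be a first-order method with rate $\cO(k^{-\eta})$ in the sense of Assumption \ref{ass:method}. Its coefficients may be adaptive, and no Lyapunov function for it needs to be known. Algorithm \ref{alg} runs $\cM$ once, without restarts, on the original variable and some auxiliary scalars. It answers each gradient query of $\cM$ using one gradient of $f$, one gradient of $h$, and the solution $\varepsilon_k$ of a scalar monotone equation. It also uses function values.

Suppose that \eqref{eq:bilevel} satisfies Assumption \ref{ass:growth} with exponent $q$. Under the qualification condition, H\"olderian growth of any order $\rho\ge1$ gives $q=\min\{1/2,1/\rho\}$. For $(1-q)\eta<\delta<\eta$, Theorem \ref{thm:main} states the following.
\begin{itemize}
\item \emph{Reduction.} The whole infinite run is a run of $\cM$ on one composite convex function $\Phi$, which depends on the run. This function has minimizers, and their projection onto $\cH$ is exactly $S$. Hence any theorem that holds for $\cM$ on all solvable convex problems in Hilbert spaces applies to the bilevel run.
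\item \emph{Rates.} We have $F(x_k)-\min F=\cO(k^{-\eta})$ and $|H(\xi_k)-H^*|=\cO(k^{\delta-\eta})$. Here $\xi_k$ is a computed point with $\|\xi_k-x_k\|=\cO(k^{-\eta/2})$, which may be replaced by $x_k$ if $\hat h$ is Lipschitz continuous.
\item \emph{Inheritance.} If $\cM$ has a little-$o$ rate, so do both levels. If $\cM$ converges weakly, or strongly, then $(x_k)$ converges in the same sense to a point of $S$.
\end{itemize}
Corollary \ref{cor} applies this to four methods. One is FISTA with its original parameters. Another yields \emph{strong} convergence together with the rates $o(k^{-2})$ and $o(k^{\delta-2})$, for an outer function that need not be strongly convex. Theorem \ref{thm:mono} treats inner problems given by monotone equations.

\subsection{Relation to previous work}

The closest result is that of \cite{bcch}. Our interval for $\delta$ equals the open interval found there when $\rho=2$, and we also allow $\rho>2$. We use the proximity operators of $\hat f$ and $\hat h$ separately, whereas \cite{bcch} uses that of $\hat f+\varepsilon_k\hat h$. Our theorem does not contain the theorems of \cite{bcch}. Those concern a prescribed sequence $(\varepsilon_k)$, and they include the endpoint $\delta=\eta$ and, for $\rho<2$, values $\delta\le\eta/2$. Section \ref{sec:disc} gives obstructions to such extensions in our generality.

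Later work has continued algorithm by algorithm. Bo\c t, Chenchene and Hulett treat extragradient \cite{bch1} and fast reflected forward--backward schemes \cite{bch2}. Shehu \cite{shehu} proves strong convergence with an $o(k^{-2})$ rate for the outer function $\frac12\|\cdot-a\|^2$. We use his theorem as an input.

Black-box reductions that call a solver on one or several regularized problems are well known; see \cite{azh}, and \cite{csjw} for a penalty approach to \eqref{eq:bilevel}. They transfer complexity bounds. Properties of one infinite trajectory do not pass through repeated restarts in the same way. The theory of almost-orbits \cite{alp} does transfer such properties, between evolutions that are asymptotically close to each other. We know of no earlier exact reduction of the kind proved here.

Two tools are borrowed. Building a function in response to the queries of an algorithm, from a smoothed maximum of affine functions in new coordinates, is the technique behind the lower complexity bounds of \cite{ny,gn}. We use it to design an algorithm. Duplicating the variable to separate $\hat f$ from $\hat h$ is a product-space device, used for \eqref{eq:bilevel} in \cite{ds}.

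\subsection{Preliminaries and notation}

We write $r_+:=\max\{r,0\}$. A function is \emph{$L$-smooth} if it is convex and has an $L$-Lipschitz gradient. If $g$ is $L$-smooth and nonnegative, then
\begin{equation}\label{eq:sqrt}
\|\nabla g\|^2\le 2Lg,\qquad\text{and hence $\sqrt g$ is $\sqrt{L/2}$-Lipschitz continuous.}
\end{equation}

\begin{ass}[H\"olderian condition]\label{ass:growth}
There are $q\in(0,1/2]$ and $\kappa_0>0$ such that
\[
H^*-H(\xi)\le\kappa_0\big(F(x)-\min F+\|x-\xi\|^2\big)^q\qquad\text{for all }x,\xi\in\cH .
\]
\end{ass}

This follows from the hypotheses used in \cite{bcch}. The qualification condition provides $x^*\in S$ and $p^*\in N_{\argmin F}(x^*)$ with $-p^*\in\partial H(x^*)$. As in \cite[Lemma A.1]{bcch}, this gives
\[
H^*-H(\xi)\le\|p^*\|\dist(\xi,\argmin F)\le\|p^*\|\big(\|x-\xi\|+\dist(x,\argmin F)\big).
\]
H\"olderian growth of order $\rho$ means that $\dist(x,\argmin F)^\rho$ is at most a constant multiple of $F(x)-\min F$. Assumption \ref{ass:growth} with $q=\min\{1/2,1/\rho\}$ follows when the bracket in it is at most $1$. Otherwise one uses $H^*-H(\xi)\le H^*$.

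The assumption is weaker than growth. Let $F=\frac12\|K\cdot-d\|^2$ with $K$ bounded and linear, and suppose that $\partial H(x^*)$ meets the range of $K^*$. Then the subgradient inequality gives Assumption \ref{ass:growth} with $q=1/2$, even if the range of $K$ is not closed.

We now describe the methods. Fix any $L>L_{\nabla f}$. An \emph{instance} is a triple $(\phi,\hat\phi,z_0)$ on some real Hilbert space, where $\phi$ is $L$-smooth, $\hat\phi$ is proper, convex and lower semicontinuous, $z_0\in\dom\hat\phi$, and $\Phi:=\phi+\hat\phi$ has a minimizer. In iteration $k\ge1$, a \emph{method} chooses a query point $\bar z_k$, receives the answer $(\phi(\bar z_k),\nabla\phi(\bar z_k))$, and returns an iterate $z_k$. Its choices are deterministic functions of $z_0$, $\hat\phi$ and the answers received so far. Its \emph{residual} is
\[
\cR_k:=\Phi(z_k)-\min\Phi+\|z_k-\bar z_k\|^2 .
\]

\begin{ass}[Admissible method]\label{ass:method}
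There are $\eta\in(0,2]$ and $C_0>0$ such that the method $\cM$ has the following properties on every instance, for all $k\ge1$.
\begin{enumerate}
\item For every $z^*\in\argmin\Phi$,
\begin{equation}\label{eq:rate}
\cR_k\le C_0k^{-\eta}\big(\|z_0-z^*\|^2+\Phi(z_0)-\min\Phi\big).
\end{equation}
\item For some real numbers $\gamma_{kj}$, which may depend on the instance,
\begin{equation}\label{eq:span}
\bar z_k\in z_0-\sum_{j<k}\gamma_{kj}\nabla\phi(\bar z_j)+\operatorname{span}(\operatorname{ran}\partial\hat\phi).
\end{equation}
\end{enumerate}
In addition, one of the following cases holds:
\begin{itemize}
\item[\textup{(A)}] there is $\Gamma>0$ such that the coefficients can always be chosen with $\sum_{j<k}|\gamma_{kj}|\le\Gamma k^\eta$;
\item[\textup{(B)}] $\eta=2$.
\end{itemize}
If $\hat f=0$, only instances with $\hat\phi=0$ need to be considered.
\end{ass}

\subsection{The link between two levels and one}

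To see the idea, consider on $\cH\times\ell^2$ the function
\begin{equation}\label{eq:idea}
(x,y)\mapsto F(x)+\sup_{m\ge0}\big\{e_mH(x)+a_m-\sigma_my_m\big\},
\end{equation}
where $e_m,\sigma_m>0$, $e_m\to0$ and $\sigma_m/e_m\to0$. Take $a_m=-e_mH^*$. Then the supremum is nonnegative, and it vanishes for some $y\in\ell^2$ if and only if $H(x)\le H^*$. So the minimizers of \eqref{eq:idea} project onto $S$. Where the $m$-th term is the largest, a step on \eqref{eq:idea} acts on $x$ as a step on $F+e_mH$. It also increases $y_m$, so that a later term eventually takes over.

We cannot use \eqref{eq:idea} directly, since $H^*$ is unknown and the supremum is infinite and nonsmooth. We therefore smooth it and reveal its terms one at a time. Each offset $a_m$ is chosen low enough to leave all earlier answers unchanged. The difficulty is that low offsets push the minimizer away in the $y$-direction, possibly out of $\ell^2$, and this weakens \eqref{eq:rate}. Lemmas \ref{lem:offset} and \ref{lem:boot} show that our rule for $a_m$ keeps the minimizer at a bounded distance.

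\section{The diagonal version of a first-order method}\label{sec:alg}

In this section and the next, Assumptions \ref{ass:growth} and \ref{ass:method} hold. Fix $c>0$ and $\delta\in((1-q)\eta,\eta)$. \emph{Stage} $m\ge0$ is the set of iterations $I_m:=\{k:2^m\le k<2^{m+1}\}$, and $m(k)$ denotes the stage of $k$. Put $N_m:=1$ in case (A) and $N_m:=2^m$ in case (B); if both cases hold, fix either one. Let
\[
\theta:=\frac{2}{L-L_{\nabla f}},\qquad e_m:=c\,2^{-\delta m},\qquad \sigma_m:=\frac{2^{-\eta m}}{m+1},\qquad \bar\sigma_m:=\sigma_m\sqrt{N_m}.
\]
Let $\cY$ be the Hilbert direct sum of the spaces $\R^{N_m}$, which we call \emph{blocks}. For $w\in\cY$, define
\begin{equation}\label{eq:u}
u_m(w):=\max_{0\le j<N_m}\big\{-\bar\sigma_mw_{m,j}-2j\theta\bar\sigma_m^2\big\}.
\end{equation}
In case (A), this is just $-\sigma_mw_{m,0}$. We use two properties of $u_m$. First, let $r\ge0$ and let all entries of block $m$ equal $r/\bar\sigma_m$. Then this block has norm $r/\sigma_m$, and $u_m(w)=-r$. Second, bounding the maximum by the mean and using $\sigma_mN_m^2\le1$ gives
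\begin{equation}\label{eq:ulow}
u_m(w)\ge-\sigma_m(\|w\|+2\theta).
\end{equation}

The method will run in $\cH\times\cY$. We regard $f$, $\hat f$ and $F$ as functions on this space that do not depend on $y$. For $z=(x,y)\in\cH\times\cY$ and $v=(\xi,t,w)\in\cH\times[0,+\infty)\times\cY$, set
\begin{align*}
P_m(v)&:=e_m\big(t+\hat h(\xi)\big)+a_m+u_m(w),\qquad Q_m:=\max\{P_0,\dots,P_m\},\\
D(z,v)&:=\frac{\|x-\xi\|^2+\|y-w\|^2}{2\theta}+\frac{\big(\sqrt{h(x)}-\sqrt t\,\big)_+^2}{\theta L_{\nabla h}} .
\end{align*}
Here $a_0:=0$, and the other offsets are set by Algorithm \ref{alg}. For a proper, convex and lower semicontinuous function $P\ge P_0$, define
\[
\Theta_P(z):=\min_v\{P(v)+D(z,v)\}.
\]
By Lemma \ref{lem:env}, $\Theta_P$ is $(2/\theta)$-smooth, so $f+\Theta_P$ is $L$-smooth. Moreover, $\nabla\Theta_P(z)=\nabla_zD(z,v)$ for every minimizer $v$.

\begin{algorithm}[ht]
\DontPrintSemicolon
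\KwIn{$x_0\in\dom F$. Start $\cM$ with $z_0:=(x_0,0)$ and $\hat\phi:=\hat f$.}
\For{$k=1,2,\dots$, \textup{with} $m:=m(k)$}{
\If{$k=2^m>1$}{
$\displaystyle a_m:=\min_{i<k}\Big\{\pi_i-e_m\Big[H_i+m\big(F_i-\min_{j<k}F_j\big)^q\Big]\Big\}$\;
}
Get the query $\bar z_k=(\bar x_k,\bar y_k)$ from $\cM$\;
$v_k=(\xi_k,t_k,w_k)\in\argmin_v\{Q_m(v)+D(\bar z_k,v)\}$\;
$H_k:=t_k+\hat h(\xi_k)$,\quad $\pi_k:=e_mH_k+a_m+\min\{u_m(w_k),0\}$\;
Answer with the value and the gradient of $f+\Theta_{Q_m}$ at $\bar z_k$\;
Get the iterate $z_k=(x_k,y_k)$ from $\cM$\;
$F_k:=F(x_k)+\|x_k-\bar x_k\|^2+D(\bar z_k,v_k)$\;
}
\caption{Diagonal version of $\cM$}\label{alg}
\end{algorithm}

The first lemma shows that this is a diagonal method.

\begin{lem}\label{lem:explicit}
Let $k\in I_m$. There are weights $\lambda_{l,j}\ge0$, indexed by $l\le m$ and $j<N_l$, that sum to one and satisfy, with $\varepsilon_k:=\sum\lambda_{l,j}e_l$,
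\[
\xi_k=\prox_{\theta\varepsilon_k\hat h}(\bar x_k),\qquad t_k=\frac{h(\bar x_k)}{(1+\theta L_{\nabla h}\varepsilon_k)^2},\qquad (w_k)_{l,j}=(\bar y_k)_{l,j}+\theta\bar\sigma_l\lambda_{l,j}.
\]
Here $\lambda_{l,j}:=0$ for $l>m$. A weight $\lambda_{l,j}$ can be positive only if $j$ attains the maximum in $u_l(w_k)$. The gradient given to $\cM$ has $y$-entries $-\bar\sigma_l\lambda_{l,j}$ and $x$-component
\begin{equation}\label{eq:diag}
\nabla f(\bar x_k)+\frac{\varepsilon_k}{1+\theta L_{\nabla h}\varepsilon_k}\nabla h(\bar x_k)+\varepsilon_k\hat g_k,\qquad \hat g_k:=\frac{\bar x_k-\xi_k}{\theta\varepsilon_k}\in\partial\hat h(\xi_k).
\end{equation}
\end{lem}

\begin{proof}
The function $Q_m$ is the maximum of finitely many convex functions, indexed by $(l,j)$, with a common domain. The epigraph form of the subproblem satisfies Slater's condition. Hence there are multipliers $\lambda_{l,j}$ in the simplex, supported on the functions active at $v_k$, such that $v_k$ minimizes their weighted sum plus $D(\bar z_k,\cdot)$. This problem separates in $\xi$, $t$ and $w$. Solving the three parts gives the formulas for $v_k$, and differentiating $D(\cdot,v_k)$ gives the gradient.
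\end{proof}

\begin{rmk}\label{rem:cost}
The subproblem is one-dimensional. Given a trial value of $\varepsilon_k$, the formulas above produce $H_k$, which is nonincreasing in $\varepsilon_k$. Given $H_k$, the weights solve a separable quadratic program over the simplex, and $\sum\lambda_{l,j}e_l$ is nondecreasing in $H_k$. Thus $\varepsilon_k$ solves a monotone equation on $[e_m,e_0]$, which we assume to be solved exactly. This requires no further gradients, but it does involve $\prox_{\theta\varepsilon\hat h}(\bar x_k)$ as a function of $\varepsilon$. At iteration $k$, the number of auxiliary variables in use is $m(k)+1$ in case \textup{(A)} and less than $2k$ in case \textup{(B)}.
\end{rmk}

For the analysis, fix $x^*\in S$ and put
\[
\Delta_k:=F_k-\min F\ge0,\qquad G_k:=H_k-H^*,\qquad b_m:=a_m+e_mH^* .
\]
The next lemma shows that each finite part of the run is a run on an instance.

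\begin{lem}\label{lem:cons}
Algorithm \ref{alg} is well defined, and
\begin{equation}\label{eq:below}
P_l(v_i)\le\pi_i\le Q_{m(i)}(v_i)\qquad\text{whenever }l>m(i).
\end{equation}
Let $k\in I_M$, $\beta\le\min_{i\le k}\pi_i$ and $P:=\max\{Q_M,\beta\}$. Then $\min\Theta_P=\beta$, and this minimum is attained at a point $z^\beta=(x^*,y^\beta)$ with
\begin{equation}\label{eq:cost}
\|y^\beta\|^2=\sum_{m=0}^M\frac{(b_m-\beta)_+^2}{\sigma_m^2}.
\end{equation}
The first $k$ iterations coincide with the run of $\cM$ on the instance $(f+\Theta_P,\hat f,z_0)$, and $v_i$ attains the minimum in $\Theta_P(\bar z_i)$ for $i\le k$.
\end{lem}

\begin{proof}
We argue by induction on $k$. The first $k-1$ answers come from an instance; for $k=1$, take $(f,\hat f,z_0)$. Hence $\bar z_k$ is defined and satisfies \eqref{eq:span}. Subgradients of $\hat f$ have no $y$-component. By Lemma \ref{lem:explicit}, the blocks $l>M$ of $\bar y_k$ and $w_k$ therefore vanish. Thus $u_l(w_i)=0$ for $i\le k$ and $l>m(i)$, and the definition of $a_l$ gives $P_l(v_i)=e_lH_i+a_l\le\pi_i$. The definition of $\pi_i$ gives $\pi_i\le P_{m(i)}(v_i)$. This proves \eqref{eq:below}.

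Clearly $\Theta_P\ge\beta$. For $m\le M$, let all entries of block $m$ of $y^\beta$ equal $(b_m-\beta)_+/\bar\sigma_m$, and let the other blocks vanish. At $v=(x^*,h(x^*),y^\beta)$ we have $D(z^\beta,v)=0$ and $P_m(v)=b_m-(b_m-\beta)_+\le\beta$ for $m\le M$. So $z^\beta$ minimizes both $\Theta_P$ and $F$, and $(f+\Theta_P,\hat f,z_0)$ is an instance.

For $i\le k$, we have $P\ge Q_{m(i)}$, with equality at $v_i$ by \eqref{eq:below}. Hence $v_i$ also minimizes $P+D(\bar z_i,\cdot)$. So $\Theta_P$ and $\Theta_{Q_{m(i)}}$ have the same value and gradient at $\bar z_i$. Since $\cM$ is deterministic, the two runs coincide. In particular, $z_k$ is defined, and $F_k$ is finite by \eqref{eq:rate}.
\end{proof}

\begin{lem}\label{lem:basic}
There are constants $C_1,C_2,\kappa>0$ such that, for all $m\ge0$ and $k\in I_m$,
\begin{gather}
b_m+e_mG_k-C_1\frac{\sigma_m}{m+1}\le\pi_k\le b_m+e_mG_k,\label{eq:pi}\\
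\|x_k-\xi_k\|^2\le C_1\Delta_k,\qquad |H(\xi_k)-H_k|\le C_1\big(\sqrt{H_k\Delta_k}+\Delta_k\big),\label{eq:close}\\
G_k\ge-\kappa\Delta_k^q .\label{eq:G}
\end{gather}
Furthermore, for every $\beta\le\min_{i\le k}\pi_i$, with $y^\beta$ as in Lemma \ref{lem:cons},
\begin{equation}\label{eq:key}
\Delta_k+(\pi_k-\beta)\le C_2k^{-\eta}\big(1+\|y^\beta\|^2\big).
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:pi}, we must show that $u_m(w_k)\ge-C_1\sigma_m/(m+1)$.

In case (A), block $m$ of every answered gradient has absolute value at most $\sigma_m$. Therefore $|(w_k)_{m,0}|\le\sigma_m(\Gamma k^\eta+\theta)$. Since $k^\eta\le4\cdot2^{\eta m}$, we get $|u_m(w_k)|\le(4\Gamma+\theta)\sigma_m/(m+1)$.

In case (B), write $k=2^m+j$. We claim that $(\bar y_k)_{m,j'}=0$ for all $j'\ge j$. For $j=0$, this follows from \eqref{eq:span}. Suppose that it holds for $j$. By Lemma \ref{lem:explicit}, term $j$ of \eqref{eq:u} at $w_k$ is at least $-(2j+1)\theta\bar\sigma_m^2$, while every later term is at most $-(2j+2)\theta\bar\sigma_m^2$. Hence $\lambda_{m,j'}=0$ for $j'>j$. The same is true of the earlier iterations, so \eqref{eq:span} gives the claim for $j+1$. The bound on term $j$ now yields $u_m(w_k)\ge-2N_m\theta\bar\sigma_m^2=-2\theta\sigma_m/(m+1)$.

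Next, $\|x_k-\xi_k\|^2\le2\|x_k-\bar x_k\|^2+2\|\bar x_k-\xi_k\|^2\le(2+4\theta)\Delta_k$. Since $t_k\le h(\bar x_k)$, \eqref{eq:sqrt} gives
\[
\big|\sqrt{h(\xi_k)}-\sqrt{t_k}\big|\le\sqrt{L_{\nabla h}/2}\,\|\xi_k-\bar x_k\|+\sqrt{h(\bar x_k)}-\sqrt{t_k}\le2\sqrt{\theta L_{\nabla h}\Delta_k}.
\]
As $H(\xi_k)-H_k=h(\xi_k)-t_k$ and $t_k\le H_k$, this proves \eqref{eq:close}.

Inequality \eqref{eq:G} is clear if $G_k\ge0$. If $\Delta_k\ge1$, it follows from $G_k\ge-H^*$. In the remaining case, $H_k<H^*$ and $\Delta_k<1$. Then Assumption \ref{ass:growth} and \eqref{eq:close} give
\[
-G_k\le\kappa_0\big((1+C_1)\Delta_k\big)^q+C_1\big(\sqrt{H^*}+1\big)\Delta_k^{1/2},
\]
and $\Delta_k^{1/2}\le\Delta_k^q$.

Finally, take the instance of Lemma \ref{lem:cons}, with $\Phi=F+\Theta_P$ and $\min\Phi=\min F+\beta$. Applying \eqref{eq:sqrt} to $\Theta_P-\beta$ gives $\Theta_P(\bar z_k)-\beta\le2(\Theta_P(z_k)-\beta)+\frac2\theta\|z_k-\bar z_k\|^2$. Consequently,
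\begin{equation}\label{eq:transfer}
\Delta_k+\pi_k-\beta\le F(x_k)-\min F+\|x_k-\bar x_k\|^2+\Theta_P(\bar z_k)-\beta\le\Big(2+\frac2\theta\Big)\cR_k .
\end{equation}
Since $z^\beta$ minimizes the smooth function $\Theta_P$, we also have
\[
\Phi(z_0)-\min\Phi\le F(x_0)-\min F+\tfrac1\theta\|z_0-z^\beta\|^2 .
\]
Now \eqref{eq:rate} with $z^*=z^\beta$ proves \eqref{eq:key}.
\end{proof}

\section{Reduction to a single convex problem}\label{sec:main}

Inequality \eqref{eq:key} bounds the error in terms of the offsets. We now bound the offsets in terms of the error. Set
\[
B_k:=\max\Big\{1,\ \max_{i\le k}i^\eta\Delta_i\Big\}.
\]

\begin{lem}\label{lem:offset}
There are $m_0\ge1$ and $C_3>0$ with the following property. For every $M\ge m_0$ and $k\in I_M$, there is a number $\beta_k\le\min\{b_M,\pi_1,\dots,\pi_k\}$ such that
\begin{equation}\label{eq:drop}
b_m-\beta_k\le C_3\sqrt{B_k}\,\frac{\sigma_m}{m+1}\qquad\text{for }m_0\le m\le M.
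\end{equation}
\end{lem}

\begin{proof}
Choose $m_0\ge1$ so that $e_m(m-\kappa)$ is nonnegative and nonincreasing for $m\ge m_0$. By \eqref{eq:G}, for each $i$ the sequence
\[
U_m^i:=e_m(G_i+m\Delta_i^q)=e_m(G_i+\kappa\Delta_i^q)+e_m(m-\kappa)\Delta_i^q
\]
is then nonnegative and nonincreasing for $m\ge m_0$. Define
\[
\hat b_m:=\min_{i<2^m}\{\pi_i-U_m^i\},\qquad \beta_k:=\min_{i\le k}\{\pi_i-U_M^i\},\qquad \underline\Delta_m:=\min_{i<2^m}\Delta_i .
\]
The rule for $a_m$ can be written as
\begin{equation}\label{eq:b}
b_m=\min_{i<2^m}\big\{\pi_i-e_m\big[G_i+m(\Delta_i-\underline\Delta_m)^q\big]\big\}.
\end{equation}
Since $\Delta_i^q-\underline\Delta_m^q\le(\Delta_i-\underline\Delta_m)^q\le\Delta_i^q$, it follows that
\begin{equation}\label{eq:bhat}
\hat b_m\le b_m\le\hat b_m+me_m\underline\Delta_m^q .
\end{equation}
In particular, $\beta_k\le\hat b_M\le b_M$. Also $\beta_k\le\pi_i$ for $i\le k$, because $U_M^i\ge0$.

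For $m_0\le l\le M$, put $d_l:=C_1\sigma_l/(l+1)+le_l(2^{-\eta l}B_k)^q$. If $i\in I_l$ and $i\le k$, then \eqref{eq:pi} and \eqref{eq:bhat} give
\[
\pi_i-U_l^i\ge b_l-C_1\frac{\sigma_l}{l+1}-le_l\Delta_i^q\ge\hat b_l-d_l .
\]
If $i<2^l$, then $\pi_i-U_l^i\ge\hat b_l$ by definition. Using $U_{l+1}^i\le U_l^i$, we obtain $\hat b_{l+1}\ge\hat b_l-d_l$ for $l<M$, and $\beta_k\ge\hat b_M-d_M$. Moreover, $\underline\Delta_m\le2^{-\eta(m-1)}B_k$. Summing and using \eqref{eq:bhat}, we find
\[
b_m-\beta_k\le me_m\big(2^{-\eta(m-1)}B_k\big)^q+\sum_{l=m}^Md_l .
\]
Because $\delta+q\eta>\eta$, the quantity $le_l2^{-q\eta l}$ is at most a constant multiple of $\sigma_l/(l+1)$. The latter sequence decreases at least geometrically, and $1\le B_k^q\le\sqrt{B_k}$. This proves \eqref{eq:drop}.
\end{proof}

\begin{lem}\label{lem:boot}
We have $\Delta_k=\cO(k^{-\eta})$ and $(G_k)_+=\cO(k^{\delta-\eta})$. The limit $b:=\lim_mb_m$ exists in $\R$, and
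\begin{equation}\label{eq:blim}
|b_m-b|=\cO(2^{-\eta m}),\qquad \sum_{m\ge0}\frac{(b_m-b)_+^2}{\sigma_m^2}<+\infty .
\end{equation}
\end{lem}

\begin{proof}
Fix an integer $m_1\ge\max\{m_0,6C_2C_3^2\}$, and let $k\in I_M$ with $M\ge m_1$. We estimate \eqref{eq:cost} for $\beta=\beta_k$. By \eqref{eq:drop}, the terms with $m\ge m_1$ sum to at most $C_3^2B_k/m_1$. For $m<m_1$, write $b_m-\beta_k=(b_m-b_{m_1})+(b_{m_1}-\beta_k)$ and use $\sigma_{m_1}\le\sigma_m$ to get
\[
\frac{(b_m-\beta_k)_+^2}{\sigma_m^2}\le\frac{2(b_m-b_{m_1})^2}{\sigma_m^2}+\frac{2C_3^2B_k}{(m_1+1)^2}.
\]
Thus $\|y^{\beta_k}\|^2\le C_4+3C_3^2B_k/m_1$, with $C_4$ independent of $k$. By \eqref{eq:key} and the choice of $m_1$,
\begin{equation}\label{eq:half}
k^\eta\big(\Delta_k+\pi_k-\beta_k\big)\le C_2(1+C_4)+\tfrac12B_k\qquad\text{for all }k\ge2^{m_1}.
\end{equation}
Since $\pi_k\ge\beta_k$ and $(B_k)$ is nondecreasing, we get $B_k\le\max\{B_{2^{m_1}},\,C_2(1+C_4)+B_k/2\}$. Hence $(B_k)$ is bounded, that is, $\Delta_k=\cO(k^{-\eta})$.

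From \eqref{eq:pi} and $\beta_k\le b_M$, we have $e_MG_k\le\pi_k-\beta_k+C_1\sigma_M$. So \eqref{eq:half} gives $(G_k)_+=\cO(k^{\delta-\eta})$.

By \eqref{eq:drop} and $\beta_k\le b_M$, there is a constant $C_5$ with
\begin{equation}\label{eq:down}
b_m-b_M\le C_5\frac{\sigma_m}{m+1}\qquad\text{for }m_0\le m\le M.
\end{equation}
In the other direction, \eqref{eq:b} and \eqref{eq:pi} give
\begin{equation}\label{eq:up}
b_{m+1}\le\pi_k-e_{m+1}G_k\le b_m+(e_m-e_{m+1})G_k\qquad\text{for }k\in I_m.
\end{equation}
Together, these bounds show that $|b_{m+1}-b_m|=\cO(2^{-\eta m})$. This proves that $b$ exists and gives the first part of \eqref{eq:blim}. Letting $M\to+\infty$ in \eqref{eq:down} gives the second.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:growth} and \ref{ass:method} hold, and run Algorithm \ref{alg} with $c>0$ and $(1-q)\eta<\delta<\eta$.
\begin{enumerate}
\item There is an $(L-L_{\nabla f})$-smooth function $\Theta$ on $\cH\times\cY$ such that $(f+\Theta,\hat f,z_0)$ is an instance and $(\bar z_k,z_k)_{k\ge1}$ is the run of $\cM$ on it. The objective $\Phi:=F+\Theta$ satisfies $F-\min F\le\Phi-\min\Phi$ and
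\[
\{x\in\cH:\ (x,y)\in\argmin\Phi\text{ for some }y\in\cY\}=S .
\]
\item We have $ck^{-\delta}\le\varepsilon_k\to0$ and
\[
F(x_k)-\min F+\|x_k-\xi_k\|^2=\cO(k^{-\eta}),\qquad |H(\xi_k)-H^*|=\cO(k^{\delta-\eta}).
\]
If $\hat h$ is Lipschitz continuous, the last estimate also holds for $H(x_k)$.
\item If $\cM$ satisfies $\cR_k=o(k^{-\eta})$ on every instance, then the estimates of Point 2 hold with $o$ in place of $\cO$.
\item If the iterates of $\cM$ converge weakly (strongly) to a minimizer on every instance, then $(x_k)$ converges weakly (strongly) to a solution of \eqref{eq:bilevel}.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Point 1.} Let $P:=\sup_mP_m$. By \eqref{eq:ulow},
\[
P_m(v)\ge b_m-e_mH^*-\sigma_m(\|w\|+2\theta),
\]
and the right-hand side tends to $b$. So $P\ge b$. Let all entries of block $m$ of $y^*$ equal $(b_m-b)_+/\bar\sigma_m$. By \eqref{eq:blim}, $y^*\in\cY$. If $H(x)\le H^*$, then $P_m(x,h(x),y^*)\le b$ for all $m$. Thus $P$ is proper, convex and lower semicontinuous, and $\Theta:=\Theta_P$ satisfies
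\begin{equation}\label{eq:min1}
\Theta(x,y^*)=b=\min\Theta\qquad\text{whenever }H(x)\le H^* .
\end{equation}

Conversely, suppose that $\Theta(x,y)=b$, and let $v=(\xi,t,w)$ attain the minimum defining $\Theta(x,y)$. Then $P(v)=b$ and $D((x,y),v)=0$. Hence $\xi=x$, $w=y$ and $t\ge h(x)$. The inequality $P_m(v)\le b$ and \eqref{eq:ulow} give
\[
e_m(H(x)-H^*)\le b-b_m+\sigma_m(\|y\|+2\theta)=\cO(2^{-\eta m}).
\]
Dividing by $e_m$ and using $\delta<\eta$, we obtain
\begin{equation}\label{eq:min2}
H(x)\le H^*\qquad\text{whenever }\Theta(x,y)=b .
\end{equation}

By \eqref{eq:min1}, $\min\Phi=\min F+b$. So the minimizers of $\Phi$ are the common minimizers of $F$ and $\Theta$. By \eqref{eq:min1} and \eqref{eq:min2}, their projection is $S$. Finally, \eqref{eq:below} shows that $P(v_k)=Q_{m(k)}(v_k)$ for every $k$. As in Lemma \ref{lem:cons}, all answers are therefore those of $f+\Theta$.

\emph{Point 2.} Lemma \ref{lem:boot} and \eqref{eq:close} give the first estimate and show that $(H_k)$ is bounded. Since $\eta/2\ge q\eta>\eta-\delta$, \eqref{eq:close} and \eqref{eq:G} yield
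\begin{equation}\label{eq:small}
|H(\xi_k)-H_k|+(-G_k)_+=\cO(k^{-q\eta})=o(k^{\delta-\eta}).
\end{equation}
Together with the bound on $(G_k)_+$, this proves the second estimate. The sequence $(h(\xi_k))$ is bounded, so \eqref{eq:sqrt} gives $|h(x_k)-h(\xi_k)|=\cO(k^{-\eta/2})$. If $\hat h$ is Lipschitz continuous, it follows that $|H(x_k)-H(\xi_k)|=o(k^{\delta-\eta})$.

We have $\varepsilon_k\ge e_{m(k)}\ge ck^{-\delta}$. By Lemma \ref{lem:explicit}, $\frac\theta2\bar\sigma_l^2\lambda_{l,j}^2\le\Delta_k$. So each fixed weight tends to zero as $k\to+\infty$, and hence $\varepsilon_k\to0$.

\emph{Point 3.} The derivation of \eqref{eq:transfer} applies to the instance of Point 1, with $\beta=b$. Its middle expression equals $\Delta_k+(P(v_k)-b)$, a sum of two nonnegative terms. Both are therefore $o(k^{-\eta})$. With \eqref{eq:close}, this settles the first estimate.

Put $r_m:=(b-b_m)/e_m$, which tends to zero by \eqref{eq:blim}. Since $\pi_k\le P(v_k)$, \eqref{eq:pi} gives numbers $\zeta_m\ge0$ with $\zeta_m=o(2^{-\eta m})$ and
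\begin{equation}\label{eq:r}
G_k\le r_m+\zeta_m/e_m\qquad\text{for all }k\in I_m .
\end{equation}
Inserting this into \eqref{eq:up}, we find
\[
e_mr_m-e_{m+1}r_{m+1}=b_{m+1}-b_m\le(e_m-e_{m+1})r_m+\zeta_m .
\]
Thus $r_m-r_{m+1}\le\zeta_m/e_{m+1}$, and so $r_m\le\sum_{l\ge m}\zeta_l/e_{l+1}=o(2^{(\delta-\eta)m})$. By \eqref{eq:r}, $(G_k)_+=o(k^{\delta-\eta})$. Now \eqref{eq:small} completes the argument.

\emph{Point 4.} By Point 1, $(z_k)$ converges to a minimizer of $\Phi$. Its first component converges in the same sense to a point of $S$.
\end{proof}

To illustrate the theorem, consider methods of the form
\begin{equation}\label{eq:family}
\bar z_k=z_{k-1}+\alpha_k(z_{k-1}-z_{k-2}),\qquad z_k=\prox_{s\hat\phi}\big(\bar z_k-s\nabla\phi(\bar z_k)-\omega_k(\bar z_k-z_0)\big),
\end{equation}
with $z_{-1}:=z_0$ and $s>0$. In Algorithm \ref{alg}, the sequence $(x_k)$ then obeys the same recursion, with $\hat f$ in place of $\hat\phi$ and \eqref{eq:diag} in place of the gradient.

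\begin{cor}\label{cor}
Let Assumption \ref{ass:growth} hold. For each choice below, take $L>L_{\nabla f}$ close enough to $L_{\nabla f}$ that the step size condition also holds for $L$, and take $(1-q)\eta<\delta<\eta$. Then the diagonal version of \eqref{eq:family} satisfies Theorem \ref{thm:main}, with the following conclusions.
\begin{enumerate}
\item[\textup{(a)}] For $\alpha_k=\omega_k=0$ and $s<2/L_{\nabla f}$: $\eta=1$, little-$o$ rates, and weak convergence.
\item[\textup{(b)}] For $\alpha_k=\frac{k-1}{k+\alpha-1}$ with $\alpha>3$, $\omega_k=0$ and $s<1/L_{\nabla f}$: $\eta=2$, little-$o$ rates, and weak convergence.
\item[\textup{(c)}] For the original FISTA coefficients $\alpha_k$ of \cite{bt}, $\omega_k=0$ and $s<1/L_{\nabla f}$: $\eta=2$, big-$\cO$ rates, and weak convergence.
\item[\textup{(d)}] For $\alpha_k$ and $s$ as in \textup{(b)}, and $\omega_k=\omega/k^2$ with $\omega>0$: $\eta=2$, little-$o$ rates, and strong convergence.
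\end{enumerate}
Case \textup{(A)} of Assumption \ref{ass:method} applies in \textup{(a)--(c)}, and case \textup{(B)} in \textup{(d)}.
\end{cor}

\begin{proof}
We use the following single-level results, each valid on every instance.

In (a), the iterates converge weakly to a minimizer \cite{bc}, and the gap is $o(k^{-1})$ \cite{dy}. The descent inequality bounds $\|z_k-z_{k-1}\|^2$ by a constant multiple of the preceding gap.

In (b), the iterates converge weakly to a minimizer, the gap is $o(k^{-2})$, and $\|z_k-z_{k-1}\|=o(k^{-1})$ \cite{cd,ap}. In (d), the same two rates hold and the convergence is strong \cite[Theorem 1.1]{shehu}.

In (c), the gap is $\cO(k^{-2})$, and $z_{k-1}+\tau_k(z_k-z_{k-1})$ is bounded for the FISTA parameters $\tau_k\ge k/2$ \cite{bt}. The iterates converge weakly to a minimizer \cite{bfn}; see also \cite{jr}. They are thus bounded, and $\|z_k-z_{k-1}\|=\cO(k^{-1})$.

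In each case, $\cR_k$ has the stated order on every instance, and Lemma \ref{lem:ubp} gives \eqref{eq:rate}. Condition \eqref{eq:span} follows from \eqref{eq:family} by induction. If $\omega_k=0$ and $\alpha_k\in[0,1]$, the induction gives $0\le\gamma_{kj}\le sk$. In (a), it gives $\gamma_{kj}=s$. This verifies case (A) in (a)--(c).
\end{proof}

\section{Monotone equations at the inner level}\label{sec:mono}

Let $A:\cH\to\cH$ be monotone and $L_A$-Lipschitz continuous. We now minimize $H$ over $\zer A$, again with solution set $S\ne\emptyset$ and finite optimal value $H^*$. Put $F:=\|A(\cdot)\|^2$. Suppose that the qualification condition holds and that $\dist(x,\zer A)$ is at most a constant multiple of $\|A(x)\|$. The argument following Assumption \ref{ass:growth} then verifies it with $q=1/2$. This error bound holds for every affine $A$ in finite dimension that has a zero, including the operators of bilinear games.

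Fix $L>L_A$. Consider a deterministic method that evaluates an operator $\cA$ at points $z_1,z_2,\dots$. We assume that, for every monotone $L$-Lipschitz operator $\cA$ on a Hilbert space and every $z^*\in\zer\cA$,
\begin{equation}\label{eq:mono}
z_k=z_0-\sum_{j<k}\gamma_{kj}\cA(z_j),\qquad \sum_{j<k}|\gamma_{kj}|\le\Gamma k,\qquad k\|\cA(z_k)\|+\|z_k-z^*\|\le C_0\|z_0-z^*\| .
\end{equation}
This hypothesis is modeled on the anchored extragradient method \cite{yr}. Run Algorithm \ref{alg} with $\eta=1$, $N_m=1$, $\theta=2/(L-L_A)$ and $\bar z_k=z_k$. Answer query $k$ with $(A(x_k),0)+\nabla\Theta_{Q_{m(k)}}(z_k)$.

\begin{thm}\label{thm:mono}
Suppose that Assumption \ref{ass:growth} holds for $F=\|A(\cdot)\|^2$, that the method satisfies \eqref{eq:mono}, and that $1-q<\delta<1$. Then $(z_k)$ is the run of the method on a single monotone $L$-Lipschitz operator, whose zero set projects onto $S$. For every $x^*\in S$,
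\[
\langle A(x_k),x_k-x^*\rangle+\|A(x_k)\|^2+\|x_k-\xi_k\|^2=\cO(k^{-1}),\qquad |H(\xi_k)-H^*|=\cO(k^{\delta-1}).
\]
If the method converges weakly (strongly) to a zero whenever one exists, then $(x_k)$ converges weakly (strongly) to a point of $S$.
\end{thm}

\begin{proof}
The operator $\cA_P(z):=(A(x),0)+\nabla\Theta_P(z)$ is monotone and $L$-Lipschitz continuous. If $z^*$ minimizes $\Theta_P$ and has first component $x^*$, then $\cA_P(z^*)=0$. By convexity,
\begin{equation}\label{eq:gap}
\langle A(x),x-x^*\rangle+\big(\Theta_P(z)-\min\Theta_P\big)\le\langle\cA_P(z),z-z^*\rangle ,
\end{equation}
and both terms on the left are nonnegative. Lemma \ref{lem:cons} and \eqref{eq:pi}--\eqref{eq:G} hold with the same proofs, with $\cA_P$ playing the role of the instance.

To recover \eqref{eq:key}, take $P$ and $z^*=z^\beta$ as in Lemma \ref{lem:cons}. By \eqref{eq:mono} and \eqref{eq:gap}, $\Theta_P(z_k)-\beta\le C_0^2\|z_0-z^\beta\|^2/k$. By \eqref{eq:sqrt},
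\[
\|A(x_k)\|^2\le2\|\cA_P(z_k)\|^2+\tfrac8\theta\big(\Theta_P(z_k)-\beta\big).
\]
Since $\Delta_k+\pi_k-\beta\le\|A(x_k)\|^2+\Theta_P(z_k)-\beta$, we obtain \eqref{eq:key} with $\eta=1$.

Lemmas \ref{lem:offset} and \ref{lem:boot} use the inner problem and the method only through Lemmas \ref{lem:cons} and \ref{lem:basic}. So they remain valid, and so do \eqref{eq:min1}, \eqref{eq:min2} and the proof of Point 2 of Theorem \ref{thm:main}. For $P=\sup_mP_m$, all answers are those of $\cA_P$, and $S\times\{y^*\}\subseteq\zer\cA_P$. Conversely, let $\cA_P(x,y)=0$. By \eqref{eq:gap}, $(x,y)$ minimizes $\Theta_P$. Hence $A(x)=0$, and $x\in S$ by \eqref{eq:min2}. The bound on $\langle A(x_k),x_k-x^*\rangle$ follows from \eqref{eq:mono} and \eqref{eq:gap}. The convergence statement follows by projection.
\end{proof}

The rates for the inner product and for $H$ match those proved in \cite{bch2} for one particular algorithm, under a geometric condition involving the Fitzpatrick function. That paper also allows set-valued operators and has a sharper bound on $\|A(x_k)\|$.

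\section{Discussion}\label{sec:disc}

We close with four examples that explain the form of Theorem \ref{thm:main}. In each, $\cH=\R$, $h(x)=\frac12(x-1)^2$ and $\hat h=0$. The $x$-component of answer $k$ is $\nabla f(\bar x_k)+\epsilon_k\nabla h(\bar x_k)$, where $\epsilon_k>0$ may be produced by any rule.

\paragraph{Prescribed polynomial regularization.} Modify gradient descent so that it asks for every gradient twice and adds $k^3$ times the difference of the two answers to the iterate it reports. On an instance, this difference is zero, so Assumption \ref{ass:method} holds with $\eta=1$. Now take $F=f=\frac12x^2$ and $\epsilon_k=k^{-\delta}$ with $0<\delta<1$. The query points tend to $0$, but the added term has order $k^{2-\delta}$. So the usual prescribed sequence does not work for all admissible methods.

\paragraph{Auxiliary variables.} Take the same $F$ and start at the solution, $\bar x_1=x_0=0$. The first answer is $-\epsilon_1\ne0$. No differentiable function on $\cH$ that agrees with this answer is minimized at $0$. An exact reduction must therefore enlarge the space.

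\paragraph{The endpoint $\delta=\eta$.} Halpern's iteration is given by $\bar z_1=z_0$, $z_k=\bar z_k-s\nabla\phi(\bar z_k)$ and $\bar z_{k+1}=(z_0+kz_k)/(k+1)$, with $s=1/L$. It satisfies $\|\bar z_k-z^*\|\le\|z_0-z^*\|$ and $\|z_k-\bar z_k\|\le2\|z_0-z^*\|/k$ \cite{lieder}. By convexity, it is admissible with $\eta=1$ when $\hat f=0$. For $F=0$ and $x_0=0$, any diagonal version obeys
\[
(k+1)\bar x_{k+1}-k\bar x_k=sk\epsilon_k(1-\bar x_k).
\]
Suppose that $\epsilon_k=\cO(k^{-1})$ and that $\bar x_k$ tends to the solution $1$. Then the right-hand side tends to zero, which forces $\bar x_k\to0$, a contradiction. So convergence at the critical decay, proved in \cite{bcch} for two algorithms, fails for some admissible methods.

\paragraph{The bound $\eta/2$.} Take $f=0$ and $\hat f=|\cdot|$. Suppose that a diagonal run with $\epsilon_k\to0$ and $\bar x_k\to0$ is the run of an admissible method on some instance. Every instance satisfies $\|\nabla\phi(z)-\nabla\phi(z^*)\|^2\le2L(\Phi(z)-\min\Phi)$. So \eqref{eq:rate} gives $\|\nabla\phi(\bar z_k)-\nabla\phi(z^*)\|=\cO(k^{-\eta/2})$. The $x$-component of $\nabla\phi(\bar z_k)$ is $\epsilon_k(\bar x_k-1)$, which tends to zero. Hence $\epsilon_k=\cO(k^{-\eta/2})$. No reduction that puts the outer gradient in the smooth part can allow slower decay, even for this sharp inner function.

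\appendix
\section{Auxiliary results}

\begin{lem}\label{lem:env}
Let $P\ge P_0$ be proper, convex and lower semicontinuous. Then the minimum defining $\Theta_P(z)$ is attained, $\Theta_P$ is $(2/\theta)$-smooth, and $\nabla\Theta_P(z)=\nabla_zD(z,v)$ for every minimizer $v$.
\end{lem}

\begin{proof}
For $r,t\ge0$,
\[
(\sqrt r-\sqrt t)_+^2=\sup_{0\le\nu<1}\Big\{\nu r-\frac{\nu}{1-\nu}t\Big\}.
\]
Hence $D$ is jointly convex, and $\Theta_P$ is convex. Since $P(v)\ge e_0t-\|w\|$, the function $P+D(z,\cdot)$ is coercive. It therefore has a finite minimum, which is attained.

We claim that $g:=(\sqrt h-\sqrt t)_+^2$ is $L_{\nabla h}$-smooth. This is clear for $t=0$. For $t>0$, restrict $g$ and $h$ to a line with unit direction. The derivative $g'$ is locally Lipschitz continuous and vanishes where $h\le t$. Almost everywhere on $\{h>t\}$, \eqref{eq:sqrt} gives
\[
g''=\Big(1-\sqrt{t/h}\Big)h''+\frac{\sqrt t}{2h^{3/2}}(h')^2\le L_{\nabla h}.
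\]
This proves the claim.

It follows that $D(\cdot,v)-\frac1\theta\|\cdot\|^2$ is concave for each $v$. So $\Theta_P-\frac1\theta\|\cdot\|^2$ is concave, being an infimum of concave functions. The convex function $\Theta_P$ is locally bounded above, hence continuous. By \cite[Theorem 18.15]{bc}, it is $(2/\theta)$-smooth. Finally, $\Theta_P\le P(v)+D(\cdot,v)$, with equality at $z$ when $v$ is a minimizer. The two gradients at $z$ therefore agree.
\end{proof}

The last lemma is a uniform boundedness argument. It turns asymptotic rates into the worst-case bound \eqref{eq:rate}.

\begin{lem}\label{lem:ubp}
Consider \eqref{eq:family} with fixed $s$, $(\alpha_k)$ and $(\omega_k)$. If $\sup_kk^\eta\cR_k<+\infty$ on every instance, then \eqref{eq:rate} holds for some $C_0$.
\end{lem}

\begin{proof}
If $z_0=z^*$, the run is stationary. The recursion commutes with translations. It is unchanged when an affine function is moved from $\phi$ to $\hat\phi$, or when a constant is added. So we may normalize any instance to have $z^*=0$, with $\phi$ and $\hat\phi$ nonnegative and zero at $0$. Replacing $\phi$, $\hat\phi$ and $z_0$ by $r^2\phi(\cdot/r)$, $r^2\hat\phi(\cdot/r)$ and $rz_0$ preserves $L$ and multiplies both sides of \eqref{eq:rate} by $r^2$.

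Suppose that no $C_0$ works. Then there are normalized instances $(\phi_n,\hat\phi_n,z_0^n)$, $n\ge1$, with
\[
\|z_0^n\|^2+\phi_n(z_0^n)+\hat\phi_n(z_0^n)=2^{-n},\qquad \sup_kk^\eta\cR_k^n\ge n .
\]
On the Hilbert direct sum of their spaces, $\big(\sum_n\phi_n,\sum_n\hat\phi_n,(z_0^n)_n\big)$ is an instance. The method acts on it componentwise, so its residual is $\sum_n\cR_k^n$. This contradicts the hypothesis.
\end{proof}

\end{document}
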